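# Sufficient Decrease in Isotropic Evolution Strategies: An Exponential Separation on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diouane, Gratton, and Vicente proposed three sufficient decrease tests for evolution strategies (ES's), called mean/mean, max/max, and max/mean. They proved essentially the same convergence theorem for each, and their experiments favored mean/mean. We show that the three versions have very different worst-case complexities. Our setting is isotropic Gaussian sampling, equal weights on a fixed fraction (below one half) of the offspring, a quadratic forcing function, bounded step sizes on a geometric grid, and a Gaussian random starting point.

In this setting, max/max with a population of polynomial size minimizes convex Lipschitz functions to accuracy $\varepsilon$ with high probability. The number of evaluations is polynomial in the dimension, in $1/\varepsilon$, and in the scale and conditioning of the problem. In contrast, for every population size there is a polynomially conditioned convex function on which the other two versions need a number of iterations exponential in the dimension. On one fixed convex piecewise linear function of three variables, they need a number of iterations exponential in the population size.

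**Keywords:** Evolution strategy, sufficient decrease, worst-case complexity, nonsmooth convex optimization.

## 1 Introduction

An evolution strategy (ES) with recombination samples $\lambda$ offspring around a current mean, keeps the best $\mu$ as parents, and averages them into a new mean. Diouane, Gratton, and Vicente [5] made such methods globally convergent with a device from direct search: unless some function value decreases sufficiently, the new mean is rejected and the step size is reduced.

Since an ES handles a whole population, one has to decide which value must decrease. The version mean/mean of [5] compares the new mean with the old one. The version max/max compares the worst new parent with the worst old parent, and max/mean compares the worst new parent with the old mean. For all three, refining subsequences are shown to have Clarke stationary limits, under a density assumption on the directions. The experiments in [5] favored mean/mean, which is the test used in later work [6, 7].

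Such asymptotic results say nothing about cost, and so we ask:

> Do the three versions have the same worst-case complexity on nonsmooth convex functions?

We answer this for isotropic Gaussian sampling, equal weights, a fixed ratio $\mu/\lambda<1/2$, a quadratic forcing function, bounded step sizes on a geometric grid, and a random start. The version max/max has polynomial complexity (Theorem 3.1). The other two have exponential complexity for every population size and every way of increasing the step size within the grid (Theorem 4.1).

The reason is that recombination improves a quantile of the offspring values, and need not improve the value at the mean. The value of the worst parent is an estimate of that quantile. The value at the mean, on the other hand, can be governed by a linear piece of the objective that has almost no influence on selection. A large population then keeps proposing the same uphill step.

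The closest earlier result on the positive side is due to Akimoto and Ollivier [2], who proved that updates of this kind improve the quantile when the population is infinite. Lemma 3.1(i) is the Gaussian case of their argument. A complexity bound also requires a quantitative improvement, valid after a reduction of the step size and in the presence of sampling error. Quantiles of consecutive generations are also compared in the median success rule [1]. Our counting of iterations is the usual one in direct search [18], and the random start plays the role it has in smoothed analysis [16].

Other convergence results for adaptive ES's mostly assume smoothness (see, e.g., [17, 21]). For nonsmooth problems, a recent bound for direct search with sufficient decrease [15], which covers nonconvex and noisy functions, contains a factor $\varepsilon^{1-n}$. Polynomial bounds are known for stochastic gradient methods built on Gaussian smoothing [14, 20]. The bounds of [14] are smaller than ours, but those methods form gradient estimates from function values. We know of no earlier polynomial bound for the algorithms of [5] on nonsmooth functions.

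On the negative side, premature convergence has been studied for ES's on ridges [3, 9] and for probabilistic direct search [10]. Our example for small populations is the classical sharp ridge. The example for large populations appears to be new. It is in the spirit of Wolfe's example for steepest descent [19]. An exponential slowdown caused by larger populations is known for a different algorithm in discrete optimization [12].

Section 2 states the algorithm and the probabilistic tools. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 lists what remains open.

## 2 Three Versions of an Evolution Strategy

We fix a rational $q\in(0,1/2)$, a factor $\beta\in(0,1)$, and a forcing function $\rho(\sigma)=\rho_0\sigma^2$ with $\rho_0>0$. Population sizes $\lambda$ are such that $\mu=q\lambda$ is an integer. Step sizes belong to $\Sigma=\{1,\beta,\beta^2,\dots\}$. The letters $c$ and $C$ denote positive constants depending only on $q,\beta,\rho_0$.

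**Algorithm 2.1 Three Versions of an Isotropic ES**

**Initialization:** Given $\bar x\in\mathbb R^n$, draw $x_0\sim\mathcal N(\bar x,I_n)$. Set $\sigma_0=1$ and $r_0=f(x_0)$.

**For $k=0,1,\dots$:**

**1. Offspring Generation:** Draw $d_k^1,\dots,d_k^\lambda$ independently from $\mathcal N(0,I_n)$ and evaluate $f(x_k+\sigma_kd_k^i)$.

**2. Parent Selection:** Let $M_k$ be the $\mu$-th smallest of these values and $a_k$ the average of the $\mu$ best directions. Set $x_k^+=x_k+\sigma_ka_k$.

**3. Imposing Sufficient Decrease:** The iteration is successful if

$$
\begin{aligned}
f(x_k^+)&\le f(x_k)-\rho(\sigma_k) &&\text{(version mean/mean)},\\
M_k&\le r_k-\rho(\sigma_k) &&\text{(version max/max)},\\
M_k&\le f(x_k)-\rho(\sigma_k) &&\text{(version max/mean)}.
\end{aligned}
$$

In that case set $x_{k+1}=x_k^+$ and $r_{k+1}=M_k$, and choose $\sigma_{k+1}\in\Sigma$ with $\sigma_{k+1}\ge\sigma_k$. Otherwise set $x_{k+1}=x_k$, $r_{k+1}=r_k$, and $\sigma_{k+1}=\beta\sigma_k$.

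The choice of $\sigma_{k+1}$ after a success, which we call the *step-size rule*, may be any measurable function of $f$ and of the past. One may keep the step size, expand it, or reset it to a step size maintained by the ES and rounded to $\Sigma$.

This is Algorithm 3.1 of [5] for the stated distribution and weights, without the safeguards on the lengths of the directions. On a finite horizon, loose enough safeguards are inactive with probability as close to one as desired. All our objective functions are convex, so the condition on the weights in [5, (2)] holds automatically. Convexity also gives $f(x_k^+)\le M_k$. Hence $f(x_k)\le r_k$ in the version max/max, and $f(x_k)$ is nonincreasing in the other two.

We write $Z$ for a standard Gaussian vector, $\gamma$ for its law, and $\Phi,\phi$ for the standard normal distribution function and density. Balls $B(x,r)$ are closed. The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, so $\mathcal I(p)\ge p\sqrt{2/\pi}$ for $p\le1/2$.

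We use the Gaussian isoperimetric inequality [4], for closed sets $U$,

$$\Phi^{-1}\big(\gamma(U+B(0,r))\big)\ge\Phi^{-1}(\gamma(U))+r, \tag{1}$$

and Ehrhard's inequality [8], for convex sets $U,V$ and $t\in[0,1]$,

$$\Phi^{-1}\big(\gamma((1-t)U+tV)\big)\ge(1-t)\Phi^{-1}(\gamma(U))+t\,\Phi^{-1}(\gamma(V)). \tag{2}$$

Consider a generation $d^1,\dots,d^\lambda$ drawn at $(x,\sigma)$, and let $A_\tau=\{z:f(x+\sigma z)\le\tau\}$. We call the generation *$(\eta_0,\eta_1)$-accurate for $f$* if, for all $\tau$,

$$\Big|\frac1\lambda\sum_i1_{A_\tau}(d^i)-\gamma(A_\tau)\Big|\le\eta_0,\qquad \Big\|\frac1\lambda\sum_id^i1_{A_\tau}(d^i)-\int_{A_\tau}z\,d\gamma\Big\|\le\eta_1 .$$

**Lemma 2.1** *Conditionally on the past, a generation fails to be $(\eta_0,\eta_1)$-accurate with probability at most $2e^{-2\lambda\eta_0^2}+2^{1+n/2}e^{-\lambda\eta_1^2/16}$.*

**Proof.** The first term is the Dvoretzky–Kiefer–Wolfowitz bound [13]. Let $X$ be the supremum over $\tau$ of the second error, and let $\Psi(t)=e^{\lambda t^2/16}$. Symmetrization with independent signs $\epsilon_i$ gives

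$$E\Psi(X)\le E\Psi\Big(\frac2\lambda\sup_\tau\Big\|\sum_i\epsilon_id^i1_{A_\tau}(d^i)\Big\|\Big).$$

Given the $d^i$, these are partial sums in a fixed order. Lévy's maximal inequality [11] bounds the right-hand side by

$$2E\Psi\Big(\frac2\lambda\Big\|\sum_i\epsilon_id^i\Big\|\Big)=2Ee^{\|Z\|^2/4}=2^{1+n/2}.$$

Markov's inequality completes the proof. ■

The level sets of a convex function above its infimum have measure zero. So, if the $\mu$-th smallest value $M$ exceeds $\inf f$, then almost surely $A=A_M$ contains exactly $\mu$ directions. For an accurate generation, their average $a$ then satisfies

$$|\gamma(A)-q|\le\eta_0,\qquad\Big\|qa-\int_Az\,d\gamma\Big\|\le\eta_1. \tag{3}$$

## 3 Polynomial Complexity of the Version max/max

In this section $f$ is convex and $L$-Lipschitz, with minimum $f_*$ and a nonempty set of minimizers $X_*$. Given an accuracy $\varepsilon>0$, we measure conditioning by a number $\theta\in(0,1]$ such that

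$$\theta L\operatorname{dist}(x,X_*)\le\max\{f(x)-f_*,\varepsilon\}\qquad\text{for all }x. \tag{4}$$

If $\{f\le f_*+\varepsilon\}$ lies within distance $D$ of $X_*$, convexity gives (4) with $\theta=\min\{1,\varepsilon/(LD)\}$. In particular, (4) holds for some $\theta$ whenever $X_*$ is bounded.

We will show that the step size stays above an explicit threshold until the accuracy is reached. We begin with three properties of Gaussian centroids.

**Lemma 3.1** *Let $A\subset\mathbb R^n$ be closed and convex, with $p=\gamma(A)\in(0,1/2]$ and centroid $\bar a=p^{-1}\int_Az\,d\gamma$.*

*(i) For every $b$, $\ \gamma(A-b)\ge p\exp\big((\|\bar a\|^2-\|b-\bar a\|^2)/2\big)$.*

*(ii) $B(\bar a,p)\subset A$.*

*(iii) If $B(b,r)\subset A$ and $r\ge3\sqrt n$, then $\langle\bar a,b\rangle\ge r/3$.*

**Proof.** (i) Apply Jensen's inequality to $\gamma(A-b)=\int_Ae^{\langle b,z\rangle-\|b\|^2/2}d\gamma$.

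(ii) Let $v$ be a unit vector with $h=\sup_{z\in A}\langle v,z\rangle<\infty$. Given $Z\in A$, the variable $h-\langle v,Z\rangle$ is nonnegative and has density at most $1/(p\sqrt{2\pi})$. Its mean is therefore at least $p\sqrt{2\pi}/2\ge p$. Thus $\langle v,\bar a\rangle+p\le h$ for all such $v$.

(iii) By (2), the function $\varphi(t)=\Phi^{-1}(\gamma(A-tb))$ is concave, and $\varphi(0)\le0$. Since $\gamma(B(0,\sqrt{2n}))\ge1/2$, (1) gives $\varphi(1)\ge r-\sqrt{2n}\ge r/2$. Hence

$$p\langle\bar a,b\rangle/\mathcal I(p)=\varphi'(0)\ge r/2,$$

and the claim follows from $\mathcal I(p)/p\ge\sqrt{2/\pi}$. ■

The next lemma is the main step. It says that an accurate generation prepares a success for the next one, at the same step size or at any smaller one, once that step size is small compared with the optimality gap.

**Lemma 3.2** *There are constants $c_1>0$ and $0<\kappa\le(1/2-q)/3$ with the following property. Consider a $(\kappa\theta^2,\kappa\theta)$-accurate generation at $(x,\sigma)$, $\sigma\in\Sigma$, with trial point $x^+$ and worst parent value $M$. Assume that $G=M-f_*>\varepsilon$. Then, for every $s\in\Sigma$ with $s\le\min\{\sigma,G/(6L\sqrt n)\}$,*

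$$\gamma\{z:f(x^++sz)\le M-c_1\theta^2Ls\}\ge q+\kappa\theta^2 .$$

**Proof.** Let $K=\{f\le M\}$ and $A=(K-x)/\sigma$, and let $p,\bar a$ be as in Lemma 3.1. For small $\kappa$, (3) gives

$$p\in[q/2,1/2],\qquad\|a-\bar a\|\le C\kappa\theta,\qquad\|a\|\le C .$$

Let $x_*$ be the projection of $x^+$ onto $X_*$. Since $x^+\in K$, (4) gives $\|x^+-x_*\|\le G/(\theta L)$. Also $B(x_*,G/L)\subset K$.

We claim that there is $c_2\in(0,1]$, the same for all small $\kappa$, such that

$$\gamma\{z:x^++s(v+z)\in K\}\ge p+c_2\theta^2\qquad\text{whenever }\|v\|\le c_2\theta. \tag{5}$$

Suppose first that $s=\sigma$. Then $A\supset B(b,r)$, where $b=(x_*-x)/\sigma$ and $r=G/(L\sigma)\ge6\sqrt n$. Since $\|b\|\le r/\theta+\|a\|\le Cr/\theta$, Lemma 3.1(iii) gives $\|\bar a\|\ge c\theta$. For small $\kappa$ and $c_2$ we then have $\|a+v-\bar a\|\le\|\bar a\|/2$. The set in (5) is $A-(a+v)$, and by Lemma 3.1(i) its measure is at least $p\exp(3\|\bar a\|^2/8)\ge p+c\theta^2$.

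Suppose now that $s\le\beta\sigma$, and let $A'=A-a$. For small $\kappa$, parts (ii) and (i) of Lemma 3.1 give $B(0,q/4)\subset A'$ and $\gamma(A')\ge pe^{-C\kappa^2}$. Put $r'=(1/\beta-1)q/8$. By convexity,

$$(K-x^+)/s=(\sigma/s)A'=A'+(\sigma/s-1)A'\supset A'+B(0,2r').$$

If $c_2\le r'$, the set in (5) therefore contains $A'+B(0,r')$. By (1), its measure is at least $p+c$ when $\kappa$ is small. This proves (5).

It remains to turn the gain in measure into a gain in function value. Let $h=c_2\theta^2Ls/G\le1$ and $v=h(x^+-x_*)/s$, so that $\|v\|\le c_2\theta$. Consider the convex sets

$$U=\{z:f(x^++sv+sz)\le M\},\qquad V=\{z:f(x_*+sz)\le M-G/2\}.$$

By (5), $\gamma(U)\ge p+c_2\theta^2$. Since $V\supset B(0,3\sqrt n)$, we have $\gamma(V)\ge8/9$.

Now $x^+=((x^++sv)+hx_*)/(1+h)$. So every $z\in(U+hV)/(1+h)$ satisfies

$$f(x^++sz)\le M-\frac{hG}{2(1+h)}\le M-\frac{c_2}4\theta^2Ls .$$

By (2), this set has measure at least $\min\{p+c_2\theta^2,8/9\}$, which is at least $q+\kappa\theta^2$ if $\kappa\le c_2/2$. Take $c_1=c_2/4$. ■

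Before the first success, the reference value is $f(x_0)$ rather than a quantile. This is where we use the random start.

**Lemma 3.3** *Let $\alpha\in(0,1)$ and $\nu=(1/2-q)/3$. Let $0<s\le c\min\{\alpha\theta/\sqrt n,\theta L\}$ with $c$ sufficiently small. With probability at least $1-\alpha/3$, either $f(x_0)\le f_*+\varepsilon$ or*

$$\gamma\{z:f(x_0+sz)\le f(x_0)-\rho(s)\}\ge q+\nu .$$

**Proof.** Almost surely $\xi=\nabla f(x_0)$ exists. With $Z$ independent of $x_0$, let $R=f(x_0+sZ)-f(x_0)-s\langle\xi,Z\rangle\ge0$. Then

$$ER=Ef(\bar x+\sqrt{1+s^2}\,Z)-Ef(\bar x+Z)\le L\sqrt n\,s^2/2 .$$

By Markov's inequality, $E[R\mid x_0]\le\nu^2\theta Ls$ with probability at least $1-\alpha/3$.

Fix such an $x_0$ with $f(x_0)>f_*+\varepsilon$. Convexity and (4) give $\|\xi\|\ge\theta L$. The event $R\le\nu\theta Ls$ has probability at least $1-\nu$, and the event $\langle\xi,Z\rangle\le-2\nu\|\xi\|$ has probability at least $1/2-\nu$. Both occur with probability at least $1/2-2\nu=q+\nu$, and then $f$ decreases by at least $\nu\theta Ls\ge\rho(s)$. ■

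**Theorem 3.1** *There are constants $c_0,C_0>0$ for which the following holds. Let $f$ be convex and $L$-Lipschitz, satisfying (4), and let $\alpha\in(0,1)$. Let $\underline\sigma$ be the largest element of $\Sigma$ not exceeding*

$$c_0\min\Big\{\frac{\alpha\theta}{\sqrt n},\ \theta^2L,\ \frac{\varepsilon}{L\sqrt n}\Big\},$$

*and set*

$$\Delta=f(\bar x)-f_*+L\sqrt{3n/\alpha},\qquad N=\Big\lceil\frac{\Delta}{\rho(\underline\sigma)}\Big\rceil\Big(1+\log_{1/\beta}\frac1{\underline\sigma}\Big).$$

*Consider the version max/max of Algorithm 2.1, with any step-size rule and*

$$\lambda\ge C_0\big(n\theta^{-2}+\theta^{-4}\log(2N/\alpha)\big).$$

*With probability at least $1-\alpha$, one has $f(x_k)\le f_*+\varepsilon$ for all $k\ge N$.*

**Proof.** Each of the following events fails with probability at most $\alpha/3$:

- $f(x_0)-f_*\le\Delta$, by Markov's inequality;
- the conclusion of Lemma 3.3 holds for $s=\underline\sigma$;
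- the first $N$ generations are $(\kappa\theta^2,\kappa\theta)$-accurate, by Lemma 2.1.

Assume that all three occur, and suppose that $r_N>f_*+\varepsilon$. Then $r_k>f_*+\varepsilon$ for all $k\le N$.

We show by induction that $\sigma_k\ge\underline\sigma$ for $k\le N$. Since step sizes move down the grid one level at a time, it suffices to show that an iteration $k<N$ with $\sigma_k=\underline\sigma$ is successful.

If no success has yet occurred, we apply Lemma 3.3. Otherwise the last success used a step size at least $\underline\sigma$, and it produced $x^+=x_k$ and $M=r_k$. We then apply Lemma 3.2 with $s=\underline\sigma$, noting that $\rho(\underline\sigma)\le c_1\theta^2L\underline\sigma$ for small $c_0$. In both cases

$$\gamma\{z:f(x_k+\underline\sigma z)\le r_k-\rho(\underline\sigma)\}\ge q+\kappa\theta^2 .$$

By accuracy, this set contains at least $\mu$ of the directions $d_k^i$, and the iteration is successful.

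It follows that there are at most $\log_{1/\beta}(1/\underline\sigma)$ consecutive failures. The first $N$ iterations therefore include at least $\Delta/\rho(\underline\sigma)$ successes, each reducing $r_k$ by at least $\rho(\underline\sigma)$. This gives $r_N\le f_*$, a contradiction. Hence $f(x_k)\le r_k\le r_N\le f_*+\varepsilon$ for all $k\ge N$. ■

The number of evaluations is $O(\lambda N)$. For fixed $L$, $D$, $\alpha$, and $f(\bar x)-f_*$, and up to logarithmic factors, the theorem asks for a population of order $n\varepsilon^{-2}+\varepsilon^{-4}$ and for $\sqrt n\,(n\varepsilon^{-2}+\varepsilon^{-4})$ iterations. No density assumption on the directions is made.

## 4 Exponential Complexity of the Versions mean/mean and max/mean

We use one function when the population is large and another when it is small.

### 4.1 Large Populations

Write $x=(y,w,t)\in\mathbb R^3$. Let $\zeta=(1-\beta)/400$, $u=-\zeta t$, and $\psi(w)=\max\{w,-2w\}$. For a small constant $\delta>0$, define

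$$g_1=|y|+\delta(\psi(w)+u),\qquad g_2=\delta(4w-u),\qquad g=\max\{g_1,g_2\},$$

and

$$f=\Lambda\max\{g,-1\},\qquad\Lambda=\max\{1,\rho_0\delta^{-3}\}. \tag{6}$$

The function $g$ is sublinear, and it equals $-\delta$ at $(y,w,u)=(0,-1,-3)$. Moving in that direction shows that $f_*=-\Lambda$ and $f(x)-f_*\ge c\operatorname{dist}(x,X_*)$. On the region $\{w>0,\ u>0\}$, however, $g$ is positive. We start from the point $\bar x$ with $(y,w,u)=(0,4,14)$ and show that the iterates stay in this region.

The first lemma shows that selection is driven by $g_1$ alone, even at points where $g=g_2$. Let

$$W=\max\{7,1/\beta\},\qquad H(\xi)=3\Phi(\xi)-2 .$$

Until $\delta$ is fixed, all constants are independent of it.

**Lemma 4.1** *There is $c_3\in(0,1)$ such that the following holds for all sufficiently small $\delta$. Let $w>0$, $u>0$, and $3w-2u\le3W\sigma$. Consider a generation at $(x,\sigma)$ that is $(\delta^3,\delta^3)$-accurate for $g$. Let $M$ be the $\mu$-th smallest value of $g$, and $x^+$ the trial point. Then there are $b\in[c_3,1/c_3]$ and $\eta\in[-\zeta,\zeta]$ such that*

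$$M\ge\delta(w+u)+c_3\sigma, \tag{7}$$

$$|y^+|\le|y|-c_3\min\{|y|,\sigma\}+C\delta^3\sigma, \tag{8}$$

$$w-w^+=\delta b\sigma\,\big(H(w/\sigma)+\eta\big),\qquad0\le u-u^+\le2\zeta^2\delta b\sigma. \tag{9}$$

**Proof.** By homogeneity and symmetry, take $\sigma=1$ and $y\ge0$. Write $z=(z_1,z')$ with $z'=(z_2,z_3)$, and set

$$h(z')=\psi(w+z_2)-\psi(w)-\zeta z_3,\qquad m=M-\delta(w+u).$$

The function $h$ is 3-Lipschitz, $h(0)=0$, and $E\nabla h(Z')=(H(w),-\zeta)$. The set $A=\{z:g(x+z)\le M\}$ is contained in

$$A_1=\{z:g_1(x+z)\le M\}=\{z:|y+z_1|\le m-\delta h(z')\}.$$

Let $F$ be the distribution function of $|y+Z_1|$. For $r>0$ we have $F'(r)=\phi(r-y)+\phi(r+y)$, and both $F$ and $F'$ are 1-Lipschitz there. Hence $\gamma(A_1)=F(m)+O(\delta)$. By (3), $F(m)\ge q/2$, and so $m\ge q/2$. This proves (7).

Next, the hypothesis $3w-2u\le3W$ gives

$$g_2(x+z)-M\le\delta(3W+5\|z'\|)-q/2 .$$

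So $A_1\setminus A\subset\{\|z'\|\ge c/\delta\}$, a set of measure at most $e^{-c/\delta^2}$. From (3) we obtain

$$\gamma(A_1)=q+O(\delta^3),\qquad qa=\int_{A_1}z\,d\gamma+O(\delta^3). \tag{10}$$

In particular $F(m)=q+O(\delta)$. Inequality (1) then gives $F'(m)\ge\mathcal I(F(m))\ge c$.

Since $m\ge q/2$, we have $|F'(m-\delta h)-F'(m)|\le C\delta|h|$. Gaussian integration by parts yields

$$\int_{A_1}z'\,d\gamma=E[Z'F(m-\delta h)]=-\delta E[F'(m-\delta h)\nabla h]=-\delta F'(m)\,(H(w),-\zeta)+O(\delta^2).$$

Together with (10), this proves (9) with $b=F'(m)/q$.

Finally, for $r>0$,

$$\int_{|y+z_1|\le r}z_1\phi(z_1)\,dz_1=-F'(r)\tanh(ry).$$

This is at least $-yF(r)$, because $y+Z_1$ has nonnegative mean on $[-r,r]$. Take $r=m-\delta h(Z')$. With probability at least $1/2$ we have $r\ge q/4$ and $F'(r)\ge c$. So the first coordinate of the centroid of $A_1$ lies in $[-y,-c\min\{y,1\}]$, and (8) follows from (10). ■

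By (7), $M>0$, so $f$ and $g$ select the same parents. By the choice of $\Lambda$, a decrease of $\delta^3\sigma$ in $g$ is enough for a success in the version mean/mean.

**Proposition 4.1** *There are constants $\delta,c,\lambda_0>0$ with the following property. Apply the version mean/mean or max/mean to (6), with any step-size rule and any $\lambda\ge\lambda_0$. With probability at least $0.9$, one has $f(x_k)\ge f_*+1$ for all $k\le e^{c\lambda}$.*

**Proof.** With probability at least $0.99$,

$$|y_0|\le3,\qquad1\le w_0\le7,\qquad13\le u_0\le15 .$$

By Lemma 2.1, each generation is $(\delta^3,\delta^3)$-accurate for $g$ except with probability $8e^{-\lambda\delta^6/16}$. It therefore suffices to fix a small $\delta$ and show that $w_k,u_k>0$ as long as all generations are accurate. We drop the index $k$.

**The version max/mean.** Suppose that $w$ and $u$ are within $1/2$ of their initial values. Then $2u>3w$, so Lemma 4.1 applies and $g(x)=|y|+\delta(w+u)$.

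By (7), a success requires $|y|\ge c_3\sigma$. By (8), it then reduces $|y|$ by at least $c_3^2\sigma/2$. The successful step sizes thus sum to at most $6/c_3^2$. By (9), $w$ and $u$ move by $O(\delta)$ in total, which closes the induction.

**The version mean/mean.** We prove by induction that

$$0<w\le\min\{7,W\sigma\},\qquad u>0 .$$

These bounds allow us to apply Lemma 4.1. Put $\xi=w/\sigma$. We use that $|H|\le1$ on $[0,\infty)$, that $H\le-1/4$ on $[0,1/5]$, and that $H\ge1/2$ on $[1,\infty)$.

*Step 1: the bounds on $w$.* If $\xi\ge1$, then (8) and (9) show that $w$ decreases and that both $g_1$ and $g_2$ decrease by at least $c\delta^2\sigma$. The iteration is then successful. If $\xi<1$, then $w<\sigma$ and $w^+\le2\sigma$. In both cases the upper bound on $w$ is preserved, whatever the outcome.

Applying (9) separately for $\xi\le1/5$ and $\xi>1/5$ gives

$$w^+\ge(1-C\delta)w,\qquad w^+\ge\delta b\sigma/8,\qquad0\le u-u^+\le16\zeta^2w^+. \tag{11}$$

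In particular $w$ stays positive. The remaining steps show that $u$ does too.

*Step 2: the variable $y$ becomes negligible.* Let $\omega=|y|/w$, so that initially $\omega\le3$. When $\omega\le3$, we have $\min\{|y|,\sigma\}\ge|y|/(3W)$. Then (8) and (11) give

$$\omega^+\le(1-c)\omega+C\delta^2 .$$

So $\omega\le3$ throughout, and $\omega\le\delta/10$ after the first $J=O(\log(1/\delta))$ successes. These $J$ successes reduce $u$ by $O(\delta J)\le1$. Up to and including the resulting iterate we thus have $u\ge12$, and

$$g_1-g_2=|y|+\delta(2u-3w)>0 .$$

From now on we consider only later successes, for which $|y|\le\delta w/10$.

*Step 3: a success from a point where $g_1\ge g_2$.* At such a point $u\ge1.45w$. Success implies $g_1(x^+)<g_1(x)$, so by (11)

$$w^+\le1.1w+16\zeta^2w^+ .$$

Hence $w^+\le1.2w$, and $u^+\ge1.45w-16\zeta^2w^+\ge w^+>0$.

*Step 4: successes from points where $g_2>g_1$.* Consider a maximal string of such successes, disregarding the failures between them. By Steps 2 and 3, it starts from a point with $u_e\ge w_e$. Each success in the string reduces $g_2$, and so

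$$0\le u-u^+<4(w-w^+). \tag{12}$$

The intervals $(w^+,w]$ are therefore disjoint subsets of $(0,w_e]$, and $H(\xi)+\eta>0$ at each of these successes.

If $H(\xi)+\eta\ge\zeta$, then (9) gives $u-u^+\le2\zeta(w-w^+)$. Such successes reduce $u$ by at most $2\zeta w_e$ in total.

Otherwise $|H(\xi)|\le2\zeta$, so $1/5<\xi<1$, and $w-w^+\le\zeta\sigma$. Let $\xi_*$ be the zero of $H$. Since $H'\ge2/3$ on $[0,1]$, we get $|\xi-\xi_*|\le3\zeta$. Consequently

$$(w^+,w]\subset[\sigma(\xi_*-4\zeta),\ \sigma(\xi_*+4\zeta)],\qquad\text{with }\sigma\in\Sigma,\ \sigma\le5w_e .$$

Because $\Sigma$ is a geometric grid, the union of all the intervals on the right has length at most $40\zeta w_e/(1-\beta)=w_e/10$. By (12), these successes reduce $u$ by at most $0.4w_e$ in total.

Altogether $u$ decreases by less than $w_e/2\le u_e/2$ along the string. So $u$ stays positive, and the induction is complete. ■

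### 4.2 Small Populations

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, take $\bar x=0$, and define

$$g=\|y\|-n^{-4}t,\qquad f=\Lambda\max\{g,-1\},\qquad\Lambda=\max\{1,20\rho_0\}. \tag{13}$$

Here $f_*=-\Lambda$ and $f(x)-f_*\ge n^{-4}\operatorname{dist}(x,X_*)$. The idea is that motion along the ridge must be paid for by a decrease of $f$, of which only a limited amount is available.

**Proposition 4.2** *Apply the version mean/mean or max/mean to (13), with any step-size rule and any $\lambda\le n$. With probability at least $1-Cn^{-1/2}$, one has $f(x_k)\ge f_*+2/3$ for all $k\le2^{n/2}$.*

**Proof.** We may assume that $n$ is large. Let $\mathbf d_k\in\mathbb R^{n\lambda}$ collect the directions of iteration $k$, and let $\Gamma_k=(f(x_k)-f(x_{k+1}))/\Lambda\ge0$.

Condition on the past, suppose that $|t_k|\le n^4/3$, and drop the index $k$. If $\|\mathbf d\|\le3n$, then $f=\Lambda g$ at all points involved in the iteration. Let $S$ be the set of samples with $\|\mathbf d\|\le2n$ that lead to a success. We claim that

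$$E\big[|t^+-t|\,1_S\big]\le2n\sigma P(S)\le800n^3E[\Gamma]+8n2^{-n}. \tag{14}$$

The first inequality holds because $\|a\|\le\|\mathbf d\|$. For the second, let $R=\|y\|$.

Suppose first that $R\le\sigma/20$. On $S$ we have $g(x^+)\le g(x)$, so $\|y^+\|\le R+2n^{-3}\sigma$. The $y$-part of $a$ then has norm at most $0.15$.

For a fixed set of $\mu\le n-1$ indices, the $y$-part of the average direction has law $\mathcal N(0,I_{n-1}/\mu)$. By the Chernoff bound, its norm is at most $0.15$ with probability at most $(0.15\sqrt e)^{n-1}\le4^{1-n}$. There are at most $2^n$ sets of indices. Hence $P(S)\le4\cdot2^{-n}$, and (14) holds.

Suppose now that $R>\sigma/20$, so that $R>\rho(\sigma)/\Lambda$. Let $h=\sigma/(200n^2R)\le1/(10n^2)$. Let $T$ contract all offspring towards $x^\circ=(0,t)$ by the factor $1-h$, that is,

$$T:\ d^i\mapsto(1-h)d^i-h\,(y,0)/\sigma .$$

For $\mathbf d\in S$ we have $\|T\mathbf d\|\le\|\mathbf d\|+n^{-3/2}/200\le3n$.

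The function $g-g(x^\circ)$ is positively homogeneous about $x^\circ$ and equals $R$ at $x$. So $T$ preserves the ranking, and it multiplies the values of this function at the offspring and at the trial point by $1-h$. In either version, success means that one of these values is at most the positive number $R-\rho(\sigma)/\Lambda$. Every sample in $T(S)$ is therefore successful, and on $T(S)$ we have $\Gamma\ge hR=\sigma/(200n^2)$.

The Jacobian of $T$ is $(1-h)^{n\lambda}\ge0.9$, and $\|T\mathbf d\|^2-\|\mathbf d\|^2\le0.03$ on $S$. A change of variables gives $P(T(S))\ge P(S)/2$. Hence $E[\Gamma]\ge\sigma P(S)/(400n^2)$, which proves (14).

We now sum (14) over $k<2^{n/2}$. Since $\sum_k\Gamma_k\le1+2\|x_0\|$, we obtain

$$E\sum_{k<2^{n/2}}|t_{k+1}-t_k|\;1_{\{\|\mathbf d_k\|\le2n,\ |t_k|\le n^4/3\}}\le Cn^{7/2}.$$

By Markov's inequality, the sum is at most $n^4/4$ except with probability $Cn^{-1/2}$. Gaussian concentration gives $P(\|\mathbf d_k\|>2n)\le e^{-n^2/2}$. So, with probability at least $1-Cn^{-1/2}$, we also have $|t_0|\le n^4/12$ and $\|\mathbf d_k\|\le2n$ for all $k<2^{n/2}$.

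On this event, induction gives $|t_k|\le n^4/3$, and hence $g(x_k)\ge-1/3$, for all $k\le2^{n/2}$. ■

### 4.3 The Separation

**Theorem 4.1** *There are constants $c,C,n_0>0$ with the following property. For every $n\ge n_0$ and every population size $\lambda$, there are a point $\bar x\in\mathbb R^n$ and a convex $L$-Lipschitz function $f$, with $1\le L\le C$, such that*

$$f(\bar x)-f_*\le C,\qquad f(x)-f_*\ge cn^{-4}\operatorname{dist}(x,X_*)\quad\text{for all }x, \tag{15}$$

*and the following holds. For the versions mean/mean and max/mean of Algorithm 2.1, with any step-size rule,*

$$P\big(f(x_k)\ge f_*+1/2\ \text{ for all }k\le e^{c\max\{n,\lambda\}}\big)\ge0.9 .$$

*In contrast, there is a population size polynomial in $n$ with which the version max/max, under any step-size rule, solves every problem satisfying these bounds to accuracy $1/4$, with probability at least $0.9$, in polynomially many evaluations.*

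**Proof.** If $\lambda\le n$, use (13) and Proposition 4.2. If $\lambda>n$, use (6) as a function of the first three coordinates. The proof of Proposition 4.1 involves only those coordinates of the directions, so it applies unchanged. Both functions are $2\Lambda$-Lipschitz and satisfy (15).

For the last statement, (15) implies (4) with $\theta\ge cn^{-4}$. Apply Theorem 3.1 with $\varepsilon=1/4$ and $\alpha=0.1$. ■

The separation is already visible in dimension three. On the function (6), Theorem 3.1 shows that max/max reaches any fixed accuracy, with probability at least $0.9$, in a number of iterations that does not depend on $\lambda$, for all large $\lambda$. With the same start, population, and step-size rule, the other two versions need $e^{c\lambda}$ iterations.

Theorem 4.1 concerns the iterates $x_k$, but returning the best evaluated point would not restore a polynomial bound. In the proof of Proposition 4.2, all evaluated points have $g\ge-1/2$. In (6), one can replace $-1$ by $-n$ without affecting the proof of Proposition 4.1, at the price of $f(\bar x)-f_*\le Cn$. An evaluated point with $g\le-n/2$ then requires a direction whose first three coordinates have norm at least $n/4$. With high probability, no such direction occurs within $e^{cn}$ evaluations.

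These finite-horizon bounds do not contradict the asymptotic theorems of [5].

## 5 Conclusions and Future Work

For isotropic ES's with equal weights and step sizes on a geometric grid, the choice of the sufficient decrease test decides between polynomial and exponential complexity on convex Lipschitz functions. Among the three tests of [5], only max/max is polynomial. It monitors the quantile that selection and recombination improve, whereas the other two use the value at the mean as their reference.

The experiments in [5] used covariance adaptation, unequal weights, $\mu\approx\lambda/2$, small populations, and step sizes not confined to a grid. Our results do not cover that configuration and make no prediction about it. Equal weights are essential to our proof of Lemma 3.2, and the grid is used in the proofs of both Theorem 3.1 and Proposition 4.1. It would be interesting to know whether covariance adaptation, or a finer control of the step size, removes the obstruction for mean/mean. We have also left open the optimal exponents in Theorem 3.1 and the complexity of the fourth test mentioned in [5], which compares the new mean with the worst old parent.
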